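# Fast Convergence to a Vertex for Unadjusted Walks on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dikin, Vaidya and John walks sample from a polytope by passing centered Gaussian proposals through a Metropolis filter. We ask what they do when the filter is removed. Each walk then converges to a random vertex whose mean is the starting point. For a polytope in $\mathbb R^d$ with $n$ constraints, the worst-case convergence times are of order $n$, $\sqrt{nd}$ and $d$ respectively, up to logarithmic factors. We then construct a much faster walk of this kind, the nested walk. From any interior point it comes within relative distance $\epsilon$ of an unbiased random vertex after $n^{o(1)}\log(1/\epsilon)$ inversions of weighted Dikin matrices, in expectation. No condition number enters the bound. Previous general methods for locating a vertex use up to $d$ sequential pivots, or about $\sqrt d$ inversions per bit of accuracy.

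## 1 Introduction

Continuous algorithms often deliver a point inside a polytope when a vertex is wanted. A linear programming solver must turn an interior solution into a basic one, a task known as crossover (Megiddo, 1991). A rounding algorithm must turn a fractional solution into an integral one, preferably without changing its expectation. The classical method for both tasks moves to a facet, then to a facet of that facet, and so on. It is sequential, and the growing use of parallel solvers has renewed interest in alternatives (Liu and Lu, 2024).

We approach this problem through random walks that were designed for sampling. Let $\mathcal K=\{x\in\mathbb R^d: Ax\le b\}$ be a polytope with $n$ constraints. Building on the Dikin walk of Kannan and Narayanan (2012), Chen, Dwivedi, Wainwright and Yu (2018) introduced the Vaidya and John walks. All three draw a centered Gaussian step whose inverse covariance is a weighted version of the Hessian of the logarithmic barrier. They differ in the weights, and they all apply a Metropolis filter.

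Subsequent work has concentrated on mixing times. The $\widetilde O(d^2)$ bound conjectured by Chen et al. has been proved (Chen and Kook, 2026; see also Lu, 2026), and other barrier-based samplers have been developed (Gu et al., 2026). To our knowledge, the proposals have not been studied on their own. Without the filter they form a bounded martingale, which must converge. Where does it go, how quickly, and which ellipsoids take it there fastest?

**Our contributions:** We show that each of the three unadjusted walks converges to a vertex, and we determine its worst-case rate. Up to logarithmic factors, the Dikin walk needs $n$ steps, the Vaidya walk $\sqrt{nd}$, and the John walk $d$.

Our main result is that the polynomial dependence on the dimension can be removed. For every $\ell\ge1$, the *nested walk of depth $\ell$* gains a bit of accuracy with
$$d^{1/(2\ell)}\,(C\log n)^{4\ell+2}$$
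matrix inversions in expectation. Depth one matches the exponent $1/2$ of interior point methods, depth two gives $1/4$, and a growing depth gives $n^{o(1)}$ inversions. In particular, for every polytope whose vertices are integer points of polynomial magnitude, an interior point can be rounded to an exact vertex in expected parallel arithmetic time $n^{o(1)}$, whatever the coefficients of the constraints.

Section 2 sets up the problem and reviews earlier methods. Section 3 defines the walks, states the results and sketches the argument. Section 4 discusses the cost of an iteration. The proofs are in Section 5, and open questions in Section 6.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The set of probability vectors in $\mathbb R^n$ is $\mathcal W_n$. The letter $C$ denotes a universal constant. Logarithms are natural unless a base is shown.

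## 2 Background and problem set-up

Throughout, $\mathcal K$ is bounded with nonempty interior, and the rows $a_1,\dots,a_n$ of $A$ are nonzero. Thus the rows span $\mathbb R^d$ and $n\ge d+1$.

### 2.1 Martingales and rounding

The slacks at $x$ are $s_{x,i}=b_i-a_i^\top x$. For an interior point $x$, put
$$a_{x,i}=\frac{a_i}{s_{x,i}},\qquad |h|_x=\max_i|a_{x,i}^\top h|.$$
The unit ball of $|\cdot|_x$ is the symmetrized polytope
$$\mathcal S_x=\{h: x+h\in\mathcal K,\ x-h\in\mathcal K\}.$$
We use this definition of $\mathcal S_x$ at boundary points too. A point $x\in\mathcal K$ is a vertex exactly when $\mathcal S_x=\{0\}$.

A process $(X_t)$ started at an interior point $x_0$ is said to *round* $x_0$ if it converges almost surely to a random vertex $X_\infty$ with $\mathbb EX_\infty=x_0$. It is *$(\epsilon,\delta)$-accurate at time $t$* if
$$\mathbb P\big[\,|X_t-X_\infty|_{x_0}>\epsilon\,\big]\le\delta. \tag{1}$$
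This measure of error is affine invariant. An error of at most $\epsilon$ implies that, in every norm, the distance to $X_\infty$ is at most $\epsilon$ times the diameter of $\mathcal K$.

### 2.2 Weighted Dikin matrices

For $w\in\mathbb R^n_{\ge0}$ define
$$H_x(w)=\sum_{i=1}^n w_i\,a_{x,i}a_{x,i}^\top,\qquad H_x=H_x(\mathbf 1).$$
A measurable rule $x\mapsto w_x\in\mathbb R^n_{>0}$ has *parameters $(\theta,\nu)$* if, at every interior point,
$$\max_i\ a_{x,i}^\top H_x(w_x)^{-1}a_{x,i}\le\theta,\qquad \theta\sum_i w_{x,i}\le\nu. \tag{2}$$
The number $\nu$ plays the role of the symmetry parameter of Laddha, Lee and Vempala (2020). We use three rules. The listed properties are those in Section 5.1 of Chen et al. (2018), and $\beta$ denotes a lower bound on every weight.

**Dikin weights:** Here $w_{x,i}=1$, and $(\theta,\nu,\beta)=(1,n,1)$.

**Vaidya weights:** Here $w_{x,i}=a_{x,i}^\top H_x^{-1}a_{x,i}+d/n$. The weights sum to $2d$, and $(\theta,\nu,\beta)=(\sqrt{n/d},\,2\sqrt{nd},\,d/n)$.

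**John weights:** With $\alpha=1-1/\log_2(2n/d)$, the vector $w_x$ minimizes
$$\sum_iw_i-\frac1\alpha\log\det H_x(w^\alpha)-\frac d{2n}\sum_i\log w_i .$$
The weights sum to $3d/2$, and $(\theta,\nu,\beta)=(4,\,6d,\,d/(2n))$.

We measure cost in *rounds*. A round forms and inverts one matrix $A^\top WA$ with $W$ positive diagonal, and performs a bounded number of matrix products. Up to a constant, this is the cost of one step of the Dikin walk.

### 2.3 Comparison with earlier methods

Table 1 summarizes the bounds. The classical method, called purification, reaches an exact vertex in at most $d$ pivots. Its total work can be reduced by fast matrix multiplication (Beling and Megiddo, 1998). It becomes unbiased when the direction of each move is suitably randomized (Saha and Srinivasan, 2018).

One can instead minimize a generic linear objective. The path-following method of Lee and Sidford (2019) does this with $\widetilde O(\sqrt d)$ rounds per bit of accuracy, but it does not preserve the starting point in expectation.

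Fast parallel rounding is known for special polytopes. Examples are bipartite matchings (Goldberg et al., 1992), flows (Cohen, 1995) and planar perfect matchings (Anari and Vazirani, 2020). These algorithms rely on the cycle structure of a graph.

| Method | Rounds | Unbiased |
|---|---|---|
| Randomized purification | $d$ | yes |
| Path following | $d^{1/2}$ | no |
| Unadjusted Dikin walk (Theorem 1) | $n$ | yes |
| Unadjusted Vaidya walk (Theorem 1) | $n^{1/2}d^{1/2}$ | yes |
| Unadjusted John walk (Theorem 1) | $d$ | yes |
| Nested walk, fixed depth $\ell$ (Theorem 2) | $d^{1/(2\ell)}$ | yes |
| Nested walk, growing depth (Theorem 2) | $n^{o(1)}$ | yes |

**Table 1.** Rounds needed to locate a vertex from an interior point. Factors polylogarithmic in $n$ are omitted, as is a factor $\log(1/\epsilon)$ in every row but the first.

### 2.4 Nearly tight constraints do not locate a vertex

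Gaussian martingales in polytopes are familiar from discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). There a constraint is frozen once its slack is small. If such a walk runs until it cannot move, it ends with $d$ independent constraints nearly tight. This is weaker than (1).

For example, describe the rectangle $[0,1]\times[-1,1]$ by its four sides and the extra constraint $x_1+\xi(2+x_2)\ge0$, where $\xi>0$ is tiny. At the origin, two independent constraints have slacks $0$ and $2\xi$. Yet the nearest vertex is at distance one. To obtain (1) without a condition number, we make $\mathcal S_x$ small in every direction. Our walks never freeze a constraint.

## 3 Main results

### 3.1 Unadjusted and nested walks

Call a positive semidefinite matrix $\Sigma$ *admissible at $x$* if $a_{x,i}^\top\Sigma a_{x,i}\le1$ for all $i$. Fix a step size
$$0<\eta\le\eta_0:=(8\log(24n))^{-1/2}.$$
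The operation $\mathrm{Step}(x,\Sigma)$ draws $g\sim\mathcal N(0,\eta^2\Sigma)$. It returns $x+g$ if $|g|_x\le1/2$, and returns $x$ otherwise. This symmetric truncation keeps the walk in the interior without introducing a drift.

**Unadjusted walks:** For weights with parameters $(\theta,\nu)$, the unadjusted walk is
$$X_{t+1}=\mathrm{Step}(X_t,\Sigma_{X_t}),\qquad \Sigma_x=\big(\theta H_x(w_x)\big)^{-1}. \tag{3}$$
The matrix $\Sigma_x$ is admissible by (2).

**Nested walk:** Take $\eta=\eta_0$ and an integer $\ell\ge1$. Set
$$L=\lceil6\log_2n\rceil+48,\qquad T=\lceil768L^2/\eta^2\rceil,\qquad \mu_k=2^{L-k}/n\quad(0\le k\le L),$$
$$\kappa_j=\sqrt d\,(512\sqrt d)^{-j/\ell},\qquad \Delta_j=\frac{\kappa_j}{5L}\qquad(0\le j\le\ell).$$
The nested walk of depth $\ell$ is the Markov chain $X_{t+1}=\mathrm{Nest}_\ell(X_t)$, defined by the next two algorithms. Every call uses fresh randomness.

> **Algorithm 1: $\mathrm{Nest}_j(x)$**
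>
> 1. If $j=0$, return $x$. Otherwise choose coordinates in which $H_x=I$, and keep them for the rest of this call.
> 2. For $k=1,\dots,L$, perform *phase $k$*:
>    - Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
>    - Repeat the following three assignments $\tau$ times:
>      - $z\gets\mathrm{Nest}_{j-1}(x)$;
>      - $B\gets\mathrm{Shape}(x,z,\mu_k,\Delta_j)$;
>      - $x\gets\mathrm{Step}\big((x+z)/2,\ \mu_kB^2/128\big)$.
>    - Set $x\gets\mathrm{Nest}_{j-1}(x)$.
> 3. Return $x$, in the caller's coordinates.

> **Algorithm 2: $\mathrm{Shape}(x,z,\mu,\Delta)$**
>
> Write $v_i=a_i/(s_{x,i}+s_{z,i})$ and $V(u)=\sum_iu_iv_iv_i^\top$.
>
> 1. *Regularized John weights.* Let $u^1=\mathbf 1/n$ and $J_1=\lceil\log_2n\rceil$. For $r=1,\dots,J_1$, set
> $$u_i^{r+1}=u_i^r\cdot v_i^\top\big(V(u^r)+H_z/n\big)^{-1}v_i.$$
> Let $\bar u$ be the average of $u^1,\dots,u^{J_1}$. Put $G=V(\bar u)+H_z/n$ and $m=1+\sum_i\bar u_i$.
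> 2. *Reweighting.* Let $p^1=\mathbf 1/n$, $\rho=\sqrt m/\Delta$ and $J_2=\lceil\rho\log n\rceil$. For $r=1,\dots,J_2$, set
> $$M_r=\tfrac\mu2\big(V(p^r)+G/m\big),\qquad R_r=(I+M_r)^{-1},\qquad B_r=\frac{R_r}{\sqrt{\operatorname{tr}R_r}+\Delta}.$$
> Put $e_{r,i}=\sqrt{\mu/2}\,\|B_rv_i\|$, and let $p^{r+1}\in\mathcal W_n$ have entries proportional to $p^r_i(1+e_{r,i}/\rho)$.
> 3. Return the average $B$ of $B_1,\dots,B_{J_2}$.

### 3.2 Convergence time bounds

Our first theorem settles the behavior of the existing proposals.

**Theorem 1.** *Let $0<\eta\le\eta_0$.*

*(a) For any weights with parameters $(\theta,\nu)$, the unadjusted walk rounds every interior starting point. For $\epsilon,\delta\in(0,1)$, it is $(\epsilon,\delta)$-accurate at all times*
$$t\ge\frac{128\,\nu}{\eta^2}\log\frac{2n}{\delta\sqrt\epsilon}.$$

*(b) For every $d\ge1$ and $n\ge4d$, there are a polytope and a starting point with the following property. For each of the Dikin, Vaidya and John weights and each $\epsilon\in(0,1/2)$, the point $X_t$ lies within $|\cdot|_{x_0}$-distance $\epsilon$ of some vertex with probability at most $1/2$ whenever*
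$$t\le\frac{\nu}{32\,\eta^2}\log\frac1{2\epsilon}.$$

Sampling uses $\eta^2$ of order $1/d$. At this step size the convergence times are $nd$, $n^{1/2}d^{3/2}$ and $d^2$, up to logarithms. These are also the mixing bounds of the adjusted walks. Thus, on the time scale on which the adjusted walk is known to mix, the unadjusted walk collapses to a vertex. Taking $\eta=\eta_0$ gives the entries of Table 1.

The next theorem is our main result.

**Theorem 2.** *For every $\ell\ge1$, the nested walk of depth $\ell$ rounds every interior starting point. For $\epsilon,\delta\in(0,1)$, it is $(\epsilon,\delta)$-accurate at all times*
$$t\ge\log_2\frac{2n}{\delta\sqrt\epsilon}.$$
*From any state, the expected number of rounds in one transition is at most*
$$d^{1/(2\ell)}(C\log n)^{4\ell+2}.$$
*For $\ell=1+\lfloor\sqrt{\log d/\log\log(16n)}\rfloor$, this is at most*
$$(C\log n)^6\exp\!\Big(C\sqrt{\log d\cdot\log\log(16n)}\Big)=n^{o(1)}.$$

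When $\ell=1$ we always have $z=x$, and a transition consists of $O(\log^4n)$ truncated Gaussian steps. The polynomial lower bounds in Theorem 1 are therefore caused by the choice of ellipsoids, and are not a limitation of Gaussian steps.

### 3.3 Exact vertices

**Corollary 3.** *Let $U\ge1$, and suppose that one of the following holds:*

*(a) all vertices of $\mathcal K$ are integer points of $[-U,U]^d$;*

*(b) $A$ and $b$ are integral, and all minors of $[A\ \ b]$ are at most $U$ in absolute value.*

*Then from any interior point $x_0$, an expected $n^{o(1)}\log(2U/\delta)$ rounds suffice to compute a point that equals the vertex $X_\infty$ of Theorem 2 with probability at least $1-\delta$.*

Case (a) makes no assumption on $A$ or $b$.

These results also apply to crossover, since $\mathbb E\,c^\top X_\infty=c^\top x_0$ for every objective $c$. If $x_0$ is within $\gamma$ of minimizing $c^\top x$, then by Markov's inequality $X_\infty$ is within $2\gamma$ with probability at least $1/2$.

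### 3.4 Proof sketch

Both theorems rest on the fact that a martingale in $\mathcal K$ has a limited capacity to move, because its slacks are nonnegative martingales. If the steps are always comparable to the current body $\mathcal S_x$, then that body must shrink. The ellipsoids in (3) capture a $1/\sqrt\nu$ fraction of its width in every direction, which gives Theorem 1.

To do better, we replace the determinant in the John program by a trace. In fixed coordinates, define
$$q_\mu(x)=\min_{w\in\mathcal W_n}\Big(\operatorname{tr}\big(I+\mu H_x(w)\big)^{-1}\Big)^{1/2}\in(0,\sqrt d]. \tag{4}$$
In the language of experimental design, this is a regularized $A$-optimality criterion, whereas John's is $D$-optimality (Pukelsheim, 1993). Informally, $q_\mu(x)^2$ counts the directions in which $\mathcal S_x$ is still long, at a scale set by $\mu$. Steps adapted to (4) allow $\mu$ to be halved in polylogarithmically many moves, with little increase in $q_\mu$.

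The difficulty is that our reweighting method needs about $\sqrt d$ rounds to compute one such step. The nested walk avoids this cost by looking ahead. It first runs a weaker walk from $x$ to a point $z$ where most directions have already shrunk. We count the remaining directions by the effective dimension
$$D(x,z)=\operatorname{tr}\big[H_x(H_x+H_z/n)^{-1}\big]\in(0,d), \tag{5}$$
which does not depend on coordinates.

The walk then seeks a step that competes only with the best step at $z$, but may use the room available at the midpoint $(x+z)/2$. The cost of this easier task is governed by $\sqrt{D(x,z)}$ in place of $\sqrt d$. Each level of nesting makes polylogarithmically many calls to the level below, and improves the bound on $\mathbb E\sqrt D$ by a factor of at least $d^{1/(2\ell)}$.

Several ingredients are borrowed. The first stage of Algorithm 2 is a regularized form of the iteration of Cohen, Cousins, Lee and Yang (2019), and we follow their convexity argument. The second stage is a multiplicative weights method with a floor on the weights, as in Christiano et al. (2011). Lewis weights were used to reduce the iteration count of regression by Jambulapati, Liu and Sidford (2022). Bounding the variation of a martingale by an entropy is standard in repeated games (Neyman, 2013). We prove the versions that we need.

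## 4 Per iteration cost

We work in real arithmetic with comparisons, square roots and exact random samples. A round costs $O(nd^2)$ operations. With polynomially many processors it can be performed in parallel time $O(\log^2n)$, since matrix inversion has this depth (Csanky, 1976).

The change of coordinates in Algorithm 1 is only a notational convenience. Let $H$ be the Dikin matrix at the point where the call began, and write $H=\bar A^\top\bar A$, where $\bar A$ is $A$ with its rows divided by the slacks at that point. In the original coordinates, $R_r$ becomes $(H+M_r)^{-1}$ and its trace becomes $\operatorname{tr}(HR_r)$. Likewise $\|Bv\|$ becomes $\|\bar ABv\|$, and the Gaussian direction is $B\bar A^\top\xi$ with $\xi\sim\mathcal N(0,I_n)$. Every matrix that is inverted has the form $A^\top WA$. Hence each iteration of Algorithm 2, and each call to Step, costs at most one round.

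Theorem 2 therefore gives expected parallel time $n^{o(1)}\log(2/(\epsilon\delta))$ with polynomially many processors. We claim no improvement in sequential running time. The constants were chosen to simplify the proofs, and we report no experiments.

## 5 Proofs

We state four lemmas, deduce the results of Section 3, and then prove the lemmas.

### 5.1 Auxiliary results

The first lemma shows that truncation preserves half of the variance.

**Lemma 4.** *Let $\Sigma$ be admissible at $x$, and let $h=\mathrm{Step}(x,\Sigma)-x$. Then $h$ has a symmetric law, $|h|_x\le1/2$, and for every $c\in\mathbb R^d$,*
$$\tfrac12\eta^2\,c^\top\Sigma c\le\mathbb E(c^\top h)^2\le\eta^2\,c^\top\Sigma c.$$

For $x\in\mathcal K$, define the width $\omega_x(c)=\max\{c^\top h:h\in\mathcal S_x\}$. Linear programming duality gives
$$\omega_x(c)=\min\Big\{\sum_i|y_i|\,s_{x,i}:A^\top y=c\Big\}. \tag{6}$$
The minimum is attained in the finite set $\mathcal Y_c$ of basic solutions, which does not depend on $x$. Thus $x\mapsto\omega_x(c)$ is concave and continuous on all of $\mathcal K$.

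**Lemma 5.** *Let $(X_t)$ be a martingale in $\mathcal K$ started at an interior point $x_0$. Suppose that $\mathbb E\sqrt{\omega_{X_t}(a_{x_0,i})}\le\zeta_t$ for all $i$, where $\zeta_t\to0$. Then $(X_t)$ rounds $x_0$, and*
$$\mathbb P\big[\,|X_t-X_\infty|_{x_0}>\epsilon\,\big]\le n\zeta_t\sqrt{2/\epsilon}.$$The remaining lemmas describe the two algorithms. In both, $q_\mu$ is computed in the coordinates of the current call.

**Lemma 6.** *Let $x,z$ be interior points and $\mu,\Delta>0$. The symmetric matrix $B=\mathrm{Shape}(x,z,\mu,\Delta)$ satisfies:*

*(a) $\|B\|_F\le1$;*

*(b) $\operatorname{tr}B\ge q_\mu(z)-\Delta$;*

*(c) $\mu B^2/128$ is admissible at $(x+z)/2$.*

*The number of rounds used is $O\big((1+\Delta^{-1}\sqrt{2+D(x,z)})\log n\big)$.*

**Lemma 7.** *Suppose that $\mathrm{Nest}_{j-1}$ maps every interior point to a random interior point with that mean. If phase $k$ of $\mathrm{Nest}_j$ starts at an interior point $x$, then it ends at an interior point $x'$ with $\mathbb Ex'=x$ and*
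$$\mathbb E\,q_{\mu_k}(x')\le\sqrt{1+1/L}\;q_{\mu_{k-1}}(x)+2\Delta_j.$$

We also record a consequence of our choice of constants. We have $\kappa_j\ge2^{-9}$, $2^{L/2}\ge2^{24}n^3$ and $2^{L/2}\ge L^2$. Therefore
$$2^L\ge25\cdot2^{18}L^2dn^2\ge\frac{dn^2}{\Delta_j^2}\qquad(0\le j\le\ell). \tag{7}$$

### 5.2 Proof of Theorem 1

**Part (a):** Fix $c\ne0$. For $y\in\mathcal Y_c$, split $y$ into its positive and negative parts and put
$$f_y(x)=\sum_iy_i^+s_{x,i},\qquad g_y(x)=\sum_iy_i^-s_{x,i}.$$
Define
$$\Phi(x)=\min_{y\in\mathcal Y_c}\Big(\sqrt{f_y(x)}+\sqrt{g_y(x)}\Big).$$
By (6),
$$\sqrt{\omega_x(c)}\le\Phi(x)\le\sqrt{2\omega_x(c)}. \tag{8}$$

Fix an interior point $x$, and let $y$ attain the minimum in $\Phi(x)$. Let $h$ be the step from $x$, and let $e_f,e_g$ be the resulting changes in $f_y,g_y$. Each change has a symmetric law, and
$$|e_f|\le f_y(x)/2,\qquad |e_g|\le g_y(x)/2,\qquad e_g-e_f=c^\top h.$$
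For $f>0$ and $|e|\le f$, the binomial series gives
$$\tfrac12\big(\sqrt{f+e}+\sqrt{f-e}\big)\le\sqrt f-\frac{e^2}{8f^{3/2}}.$$
Both $f_y(x)$ and $g_y(x)$ are at most $\Phi(x)^2$. If one of them is zero, so is its change. Hence
$$\mathbb E\,\Phi(x+h)\le\Phi(x)-\frac{\mathbb E[e_f^2+e_g^2]}{8\Phi(x)^3}\le\Phi(x)-\frac{\mathbb E(c^\top h)^2}{16\Phi(x)^3}. \tag{9}$$

By (2), every $u\in\mathcal S_x$ satisfies $u^\top\Sigma_x^{-1}u\le\nu$. Thus $\omega_x(c)^2\le\nu\,c^\top\Sigma_xc$. Lemma 4 and (8) now give
$$\mathbb E(c^\top h)^2\ge\frac{\eta^2\omega_x(c)^2}{2\nu}\ge\frac{\eta^2\Phi(x)^4}{8\nu}.$$
Substituting into (9), we obtain
$$\mathbb E\,\Phi(x+h)\le\Big(1-\frac{\eta^2}{128\nu}\Big)\Phi(x).$$
For $c=a_{x_0,i}$ we have $\omega_{x_0}(c)\le1$. Lemma 5 therefore applies with $\zeta_t=\sqrt2\,e^{-\eta^2t/(128\nu)}$, which proves (a).

**Part (b):** Take the cube $[-1,1]^d$ and $x_0=0$. List each constraint on the last $d-1$ coordinates once. Fill the remaining rows with copies of the two constraints on the first coordinate, as evenly as possible. Each of these two then appears at least $n/4$ times.

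The matrix $\Sigma_x$ is diagonal, and all three rules satisfy $\theta\beta n\ge\nu/3$. If $s$ is either slack of the first coordinate, it follows that
$$(\Sigma_x)_{11}\le\frac{4s^2}{\theta\beta n}\le\frac{12s^2}\nu.$$
The relative change $u$ of this slack in one step is symmetric, with $|u|\le1/2$ and $\mathbb Eu^2\le12\eta^2/\nu$. Consequently,
$$\mathbb E[-\log(1+u)]=-\tfrac12\mathbb E\log(1-u^2)\le\tfrac23\mathbb Eu^2\le\frac{8\eta^2}\nu.$$
Summing over time and over the two slacks gives
$$\mathbb E\big[-\log(1-X_{t,1}^2)\big]\le\frac{16\eta^2t}\nu.$$
The variable inside the expectation is nonnegative. It is at least $\log(1/(2\epsilon))$ when $X_t$ is within $\epsilon$ of a vertex. Markov's inequality proves (b). ∎

### 5.3 Proof of Theorem 2

We proceed in three steps. Step (A) bounds the effective dimension at each level, Step (B) deduces convergence, and Step (C) counts rounds.

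**Step (A):** We claim that for every $0\le j\le\ell$ and every interior point $x$, the point $z=\mathrm{Nest}_j(x)$ is interior and satisfies
$$\mathbb Ez=x,\qquad \mathbb E\sqrt{D(x,z)}\le\kappa_j. \tag{10}$$
For $j=0$ this holds because $D\le d$. Suppose it holds for $j-1$, and use the coordinates in which $H_x=I$. Taking uniform weights in (4) and using (7), we get
$$q_{\mu_0}(x)^2\le\frac d{1+\mu_0/n}\le\frac{dn^2}{2^L}\le\Delta_j^2.$$
Apply Lemma 7 conditionally to each of the $L$ phases. This shows that $z$ is interior, that $\mathbb Ez=x$, and that
$$\mathbb E\,q_{\mu_L}(z)\le(1+1/L)^{L/2}(2L+1)\Delta_j\le5L\Delta_j=\kappa_j.$$
Since $\mu_L=1/n$, every $w\in\mathcal W_n$ satisfies $\mu_LH_z(w)\preceq H_z/n$. Hence
$$D(x,z)=\operatorname{tr}(I+H_z/n)^{-1}\le q_{\mu_L}(z)^2,$$
and (10) follows.

**Step (B):** Let $z=\mathrm{Nest}_\ell(x)$ and $D=D(x,z)$. Let $\mathcal E$ be the event $\sqrt D\le1/32$. Since $\kappa_\ell=1/512$, Markov's inequality gives $\mathbb P[\mathcal E^c]\le1/16$.

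Each eigenvalue $\lambda$ of $H_x^{-1}H_z$ satisfies $n/(n+\lambda)\le D$. On $\mathcal E$ this implies $\lambda\ge n/(2D)$. Then every $h\in\mathcal S_z$ satisfies
$$|h|_x^2\le h^\top H_xh\le\frac{2D}n\,h^\top H_zh\le2D\le\frac1{256}.$$
Thus $\mathcal S_z\subseteq\frac1{16}\mathcal S_x$ on $\mathcal E$.

By concavity and (10), $\mathbb E\,\omega_z(c)\le\omega_x(c)$ for every $c$. Applying the Cauchy–Schwarz inequality on $\mathcal E^c$, we find
$$\mathbb E\sqrt{\omega_z(c)}\le\tfrac14\sqrt{\omega_x(c)}+\sqrt{\mathbb P[\mathcal E^c]\;\mathbb E\,\omega_z(c)}\le\tfrac12\sqrt{\omega_x(c)}.$$
The nested walk is a martingale by (10), so Lemma 5 applies with $\zeta_t=2^{-t}$. This proves the assertions about convergence and accuracy.

**Step (C):** Let $\gamma=(512\sqrt d)^{1/\ell}$, so that $\kappa_{j-1}=\gamma\kappa_j$. Consider a call to Shape made directly by $\mathrm{Nest}_j$, and condition on its first argument $x$. By (10),
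$$\mathbb E\,\frac{\sqrt{2+D(x,z)}}{\Delta_j}\le\frac{5L(\sqrt2+\kappa_{j-1})}{\kappa_j}=O(L\gamma).$$
By Lemma 6, the expected cost of this call is $O(L\gamma\log n)$.

Let $N_j$ be the supremum of the expected cost of $\mathrm{Nest}_j$ over starting points. It makes at most $LT$ calls to each of its subroutines. Hence $N_0=0$ and
$$N_j\le LT\big(N_{j-1}+CL\gamma\log n\big).$$
It follows that $N_\ell\le2C(LT)^\ell L\gamma\log n$. Now use $L=O(\log n)$, $T=O(\log^3n)$ and $\gamma\le512\,d^{1/(2\ell)}$ to obtain the stated bound. The last assertion follows by substituting the given value of $\ell$. ∎

### 5.4 Proof of Corollary 3

In case (a), apply Theorem 2 with $\epsilon=1/(3U)$. We have $\mathcal S_{x_0}\subseteq[-U,U]^d$. With probability at least $1-\delta$, every coordinate of $X_t$ is therefore within $1/3$ of the corresponding coordinate of $X_\infty$. Round each coordinate to the nearest integer, in parallel, by binary search in $O(\log(2U))$ steps.

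In case (b), Cramer's rule shows that every nonzero slack at a vertex lies in $[1/U,U]$. In particular $s_{x_0,i}\le U$. Take $\epsilon=1/(3U^2)$. With probability at least $1-\delta$, the slacks at $X_t$ and $X_\infty$ differ by at most $1/(3U)$. The constraints tight at $X_\infty$ are then exactly those with slack below $1/(2U)$ at $X_t$. Solving their normal equations gives $X_\infty$. ∎

### 5.5 Proofs of Lemmas 4 and 5

**Lemma 4:** Symmetry, the bound on $|h|_x$ and the upper variance bound are immediate. A Gaussian tail bound and a union bound give
$$\mathbb P\big[\,|g|_x>1/2\,\big]\le2ne^{-1/(8\eta^2)}\le\frac1{12}.$$
By the Cauchy–Schwarz inequality, truncation reduces $\mathbb E(c^\top g)^2$ by at most
$$\sqrt{\mathbb E(c^\top g)^4/12}=\tfrac12\eta^2c^\top\Sigma c.$$
This proves the lower bound. ∎

**Lemma 5:** The martingale is bounded, so it converges almost surely, and $X_t=\mathbb E[X_\infty\mid\mathcal F_t]$. By continuity of the width and dominated convergence, $\omega_{X_\infty}(a_i)=0$ almost surely for every $i$. The rows span $\mathbb R^d$, so $\mathcal S_{X_\infty}=\{0\}$ and $X_\infty$ is a vertex.

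Let $Z$ be any random point of $\mathcal K$ with mean $x$, and let $y$ attain the minimum in (6). Since slacks are nonnegative,
$$\mathbb E|c^\top(Z-x)|\le\sum_i|y_i|\,\mathbb E|s_{Z,i}-s_{x,i}|\le2\omega_x(c).$$
Apply this conditionally on $\mathcal F_t$, with $Z=X_\infty$ and $c=a_{x_0,i}$. Jensen's inequality gives
$$\mathbb E\,|a_{x_0,i}^\top(X_\infty-X_t)|^{1/2}\le\sqrt2\,\zeta_t.$$
Markov's inequality and a union bound over $i$ finish the proof. ∎

### 5.6 Proof of Lemma 6

The definition of $v_i$ implies that, for every $u\ge0$,
$$V(u)\preceq H_x(u)\qquad\text{and}\qquad V(u)\preceq H_z(u). \tag{11}$$

**The first stage:** Write $Q=H_z/n$ and $\psi_i(u)=v_i^\top(V(u)+Q)^{-1}v_i$. Since $u_iv_iv_i^\top\preceq V(u)+Q$, we have $u_i\psi_i(u)\le1$. All entries of all the iterates therefore lie in $(0,1]$, and $V(u^r)\preceq H_x$.

The function $Y\mapsto\operatorname{tr}[Y(Y+Q)^{-1}]=d-\operatorname{tr}[Q(Y+Q)^{-1}]$ is increasing in the semidefinite order. Hence
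$$\sum_iu_i^{r+1}=\operatorname{tr}\big[V(u^r)(V(u^r)+Q)^{-1}\big]\le D(x,z).$$
As $\sum_iu_i^1=1$, we conclude that $m\le2+D(x,z)$. This gives the bound on the number $J_1+J_2$ of rounds.

Next,
$$\frac1{\psi_i(u)}=\min\big\{h^\top(V(u)+Q)h:v_i^\top h=1\big\}$$
is positive and concave in $u$. Therefore $\log\psi_i$ is convex, and
$$v_i^\top G^{-1}v_i=\psi_i(\bar u)\le\prod_{r=1}^{J_1}\psi_i(u^r)^{1/J_1}=\Big(\frac{u_i^{J_1+1}}{u_i^1}\Big)^{1/J_1}\le n^{1/J_1}\le2. \tag{12}$$

**Claims (a) and (b):** The vector $w'=(\bar u+\mathbf 1/n)/m$ belongs to $\mathcal W_n$. By (11),
$$M_r\preceq\mu H_z\big((p^r+w')/2\big).$$
Writing $t_r=\sqrt{\operatorname{tr}R_r}$, we deduce that $t_r\ge q_\mu(z)$. Thus
$$\operatorname{tr}B_r=\frac{t_r^2}{t_r+\Delta}\ge t_r-\Delta\ge q_\mu(z)-\Delta.$$
The identity $R_r^2+R_rM_rR_r=R_r$ gives
$$\|B_r\|_F^2+\operatorname{tr}(B_rM_rB_r)=\frac{t_r^2}{(t_r+\Delta)^2}\le1. \tag{13}$$
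Both claims hold for each $B_r$, and so they hold for the average.

**Claim (c):** Since $M_r\succeq\frac\mu2V(p^r)$, inequality (13) gives $\sum_ip_i^re_{r,i}^2\le1$. Hence
$$\sum_ip_i^re_{r,i}\le1. \tag{14}$$
The scalar inequality $(1+\lambda)^2\ge4\lambda$ gives $B_r^2\preceq M_r^{-1}/(4\Delta^2)$. Also $M_r\succeq\mu G/(2m)$. Using (12), we obtain
$$e_{r,i}^2\le\frac m{4\Delta^2}\,v_i^\top G^{-1}v_i\le\frac m{2\Delta^2}\le\rho^2. \tag{15}$$

By (14), the normalizing factor in each update of $p^r$ is at most $1+1/\rho$. Since $p_i^{J_2+1}\le1$,
$$\frac1n\prod_{r=1}^{J_2}\Big(1+\frac{e_{r,i}}\rho\Big)\le e^{J_2/\rho}.$$
Take logarithms. By (15), we may use the inequality $\log(1+u)\ge u/2$ for $u\in[0,1]$. This yields
$$\sum_{r=1}^{J_2}e_{r,i}\le2J_2+2\rho\log n\le4J_2.$$
The triangle inequality now gives $\sqrt{\mu/2}\,\|Bv_i\|\le4$. At $y=(x+z)/2$ we have $a_{y,i}=2v_i$. Therefore $\mu\|Ba_{y,i}\|^2\le128$, which is claim (c). ∎

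### 5.7 Proof of Lemma 7

Write $\mu=\mu_{k-1}$, so that $\mu_k=\mu/2$, and write $\Delta=\Delta_j$. For the analysis, run the inner loop $T$ times regardless of $\tau$. Starting from $x^0=x$, define for $0\le t<T$
$$z^t=\mathrm{Nest}_{j-1}(x^t),\qquad y^t=\frac{x^t+z^t}2,$$
$$B^{(t)}=\mathrm{Shape}(x^t,z^t,\mu/2,\Delta),\qquad x^{t+1}=\mathrm{Step}\Big(y^t,\frac\mu{256}(B^{(t)})^2\Big).$$
The covariances are admissible by Lemma 6(c). The sequence $x^0,y^0,x^1,y^1,\dots,x^T$ is a martingale of interior points. The output of the phase is $x'=z^\tau$, with $\tau$ independent of this process. In particular, $\mathbb Ex'=x$.

Put
$$\sigma_{t,i}=\frac{s_{y^t,i}}{s_{x,i}},\qquad \Lambda=2^{L/2},\qquad \mathcal G_t=\Big\{\max_i\sigma_{t,i}\le\Lambda\Big\}.$$
We have $\mathbb E\sigma_{t,i}=1$. Markov's inequality and (7) give
$$\mathbb P[\mathcal G_t^c]\le n/\Lambda\le\Delta/\sqrt d. \tag{16}$$
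We claim that, for every $i$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\mathbf 1_{\mathcal G_t}\sqrt\mu\,\|B^{(t)}a_{x,i}\|\Big]\le\frac1{\sqrt L}. \tag{17}$$
The rows in (17) are normalized at the starting point of the phase. We first show that this claim implies the lemma.

Let $w$ attain the minimum defining $q_\mu(x)$. Set $M=\mu H_x(w)$ and $R=(I+M)^{-1}$. Define
$$\alpha_1=\|R\|_F,\qquad \alpha_2=\sqrt{\operatorname{tr}(RMR)}.$$
Then $\alpha_1^2+\alpha_2^2=\operatorname{tr}R=q_\mu(x)^2$. Since $w$ is a probability vector,
$$\sqrt\mu\sum_iw_i\|Ra_{x,i}\|\le\alpha_2. \tag{18}$$
The identity $I=R+MR$ shows that every symmetric $B$ with $\|B\|_F\le1$ satisfies
$$\operatorname{tr}B=\operatorname{tr}(BR)+\operatorname{tr}(BMR)\le\alpha_1+\mu\sum_iw_i\,\|Ra_{x,i}\|\,\|Ba_{x,i}\|.$$
By Lemma 6(a), this applies to each $B^{(t)}$. The quantities $w$ and $R$ are fixed at the start of the phase. Thus (17) and (18) give
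$$\frac1T\sum_t\mathbb E\big[\mathbf 1_{\mathcal G_t}\operatorname{tr}B^{(t)}\big]\le\alpha_1+\frac{\alpha_2}{\sqrt L}\le\sqrt{1+1/L}\;q_\mu(x).$$
On $\mathcal G_t$, use $q_{\mu/2}(z^t)\le\operatorname{tr}B^{(t)}+\Delta$ from Lemma 6(b). On its complement, use $q_{\mu/2}\le\sqrt d$ and (16). Averaging over $t$ yields
$$\mathbb E\,q_{\mu/2}(z^\tau)\le\sqrt{1+1/L}\;q_\mu(x)+2\Delta,$$
as required.

**Proof of claim (17):** Let $\phi(u)=u\log u-u+1$ on $(0,2\Lambda]$, and extend $\phi$ beyond $2\Lambda$ by its tangent line. This function is convex, with $\phi(1)=0$ and
$$0\le\phi(u)\le1+u\log(2\Lambda).$$
Fix $i$, and follow the $i$-th slack, divided by $s_{x,i}$, along the martingale. Its mean is always one. The total increase in the expectation of $\phi$ is therefore at most $1+\log(2\Lambda)\le L/2$. By convexity, every move has a nonnegative conditional expected increase.

Condition on everything before the move from $y^t$ to $x^{t+1}$. Write $\sigma=\sigma_{t,i}$, and let $e$ be the change in the normalized slack. By Lemma 4, $e$ is symmetric and
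$$|e|\le\frac\sigma2,\qquad \mathbb Ee^2\ge\frac{\eta^2\mu}{512}\,\|B^{(t)}a_{x,i}\|^2.$$
On $\mathcal G_t$ we have $\phi''\ge2/(3\sigma)$ throughout $[\sigma/2,3\sigma/2]$. The conditional expected increase of $\phi$ is then at least $\mathbb Ee^2/(3\sigma)$. Summing over $t$ and using the definition of $T$, we obtain
$$\sum_t\mathbb E\bigg[\mathbf 1_{\mathcal G_t}\frac{\mu\|B^{(t)}a_{x,i}\|^2}{\sigma_{t,i}}\bigg]\le\frac{1536}{\eta^2}\cdot\frac L2\le\frac TL.$$
Finally, $\sum_t\mathbb E\sigma_{t,i}=T$. The Cauchy–Schwarz inequality gives (17). ∎

## 6 Discussion

Removing the Metropolis filter turns the Dikin, Vaidya and John samplers into unbiased rounding procedures, and the three retain their order of efficiency. The John ellipsoid is, however, far from the best choice for this purpose. A trace criterion shrinks every direction in polylogarithmically many steps. Nesting makes such steps cheap enough to locate a vertex in $n^{o(1)}$ rounds per bit of accuracy.

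Three questions remain open. First, we do not know whether $n^{o(1)}$ can be improved to a power of $\log n$, since our recursion loses a polylogarithmic factor at each level. Second, our analysis assumes exact arithmetic, and we have not determined the working precision that it requires.

Third, the cost of identifying an exact vertex grows with $\log U$ in Corollary 3. When $\log U$ is of order $d$ or larger, the corollary does not improve on purification. Whether an exact vertex of an arbitrary polytope can be found from an interior point in $n^{o(1)}$ rounds, independently of the data, is not resolved here.
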